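# Nash-MTL Convergence as a Compactness Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-task learning (MTL), the gradients of several losses must be merged into one update. Nash-MTL (Navon et al., 2022) merges them through the Nash bargaining solution. Its main theorem states that, for smooth non-convex losses, a subsequence of the iterates converges to a Pareto stationary point and all the losses converge. Existing proofs bound the progress of each step by the descent lemma, sum these bounds, and track an auxiliary measure of stationarity. In this paper, we give a proof that does none of these. The prescribed step size confines the task weights to a compact set that excludes zero, so we can pass to the limit in the update itself. The mean value theorem then shows that the limiting update is zero. We also treat convex losses, where we show that the original conclusion must be weakened from Pareto optimality to weak Pareto optimality.

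## 1. Introduction

A model trained on several tasks receives one gradient per task, and a step that helps one task may hurt another. Many MTL optimizers therefore look for a direction that helps all tasks at once (Désidéri, 2012; Sener & Koltun, 2018). Nash-MTL obtains such a direction from a bargaining game, and Navon et al. (2022, Theorem 5.4) prove that its iterates accumulate at a Pareto stationary point.

The obstacle in the proof is that the bargaining weights diverge along the run, and the equation that defines them has no solution at the limit. Known analyses get around this in three stages. They first show that each step lowers the loss by a definite amount. They then sum over the steps to force an auxiliary quantity to zero, either a singular value (Navon et al., 2022) or the distance from the origin to the convex hull of the gradients (Hu et al., 2026; Zhao, 2026). Last, they use the continuity of that quantity.

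Here we observe that the obstacle disappears once the weights are multiplied by the step size. The products stay in a compact set, so every partial limit of the iterates comes with a limiting step. If this step were nonzero it would lower the losses, which have already converged. Hence it is zero, and this is Pareto stationarity.

The complete argument consists of one line of algebra (Claim 3.1) and two paragraphs (Theorem 5.4). It keeps the original algorithm, step size and conclusions, and does not need the original assumption of linearly independent gradients. The remaining results of the paper are supplements that this proof does not use.

## 2. Background

### 2.1. Pareto Optimality

Let $\ell_1,\dots,\ell_K$ be differentiable losses on an open set $\Omega\subseteq\mathbb R^d$. Write $G(\theta)$ for the $d\times K$ matrix with columns $g_i=\nabla\ell_i(\theta)$.

A point is *Pareto optimal* if no other point has one loss smaller and no loss larger. It is *weakly Pareto optimal* if no other point has all losses smaller. It is *Pareto stationary* if zero is a convex combination of its gradients. Equivalently, $G(\theta)w=0$ for some nonzero $w\ge0$.

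### 2.2. Nash Bargaining Solution

At a point $\theta$ that is not Pareto stationary, the Nash bargaining direction is $G\alpha$. Here $G=G(\theta)$, and $\alpha\in\mathbb R^K$ has positive entries and solves

$$G^\top G\alpha=1/\alpha, \tag{1}$$

with the reciprocal taken entry by entry. Given a smoothness constant $L>0$, Nash-MTL iterates

$$\theta^{(t+1)}=\theta^{(t)}-\mu^{(t)}G(\theta^{(t)})\,\alpha^{(t)},\qquad \mu^{(t)}=\min_i\frac1{LK\alpha_i^{(t)}}. \tag{2}$$

As in Navon et al. (2022), the algorithm halts if it reaches a Pareto stationary point, and the sequence is constant from then on. The convergence theorem takes the sequence as given. For completeness, Appendix A shows that Eq. 1 is solvable at every non-stationary point.

## 3. Method

We absorb the step size into the weights. Dropping the index $t$, put

$$w=\mu\alpha,\qquad s=G(\theta)w,$$

so that the update moves $\theta$ to $\theta-s$. We will use only two properties of this update.

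**Claim 3.1.** *The vector $w$ lies in the compact set $W=\{w\ge0:\max_i w_i=1/(LK)\}$, and*

$$L\|s\|^2\le\nabla\ell_i(\theta)^\top s\qquad\text{for all } i. \tag{3}$$

*Proof.* The first statement is the definition of $\mu$. For the second, Eq. 1 gives

$$L\|s\|^2=L\mu^2\,\alpha^\top G^\top G\alpha=LK\mu^2\le\mu/\alpha_i=g_i^\top s.\qquad\square$$

Intuitively, Eq. 3 says that the step is too short for the slope of any loss to change sign along it. The advantage of the claim over Eq. 1 is that it mentions neither $\alpha$ nor $\mu$. Both of its statements survive a passage to the limit.

## 4. Related Work

Navon et al. (2022) prove the descent lemma, that is, the quadratic upper bound for $L$-smooth functions, and deduce that $\sum_t(\mu^{(t)})^2<\infty$. They show that $\|\alpha^{(t)}\|\to\infty$ while $\|1/\alpha^{(t)}\|$ stays bounded, so the smallest singular value $\sigma_K(G^\top G)$ tends to zero. The limiting gradients are then linearly dependent, and an assumption turns dependence into stationarity. Shamsian et al. (2023) adopt the same assumption, and Ban & Ji (2024) follow the same singular value argument.

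Nearest to this paper are the analyses of Hu et al. (2026) and Zhao (2026, Section 5), which are the simplest we know. Both rescale the Nash direction into the convex hull of the gradients and establish an alignment inequality. They then sum the resulting decreases to bound the continuous measure

$$\chi(\theta)=\min\Big\{\|G(\theta)\lambda\|:\lambda\ge0,\ \textstyle\sum_i\lambda_i=1\Big\}.$$

Both already dispense with linear independence, so we do not claim its removal as new. They also give rates, and cover other aggregation rules or inexact weights.

Eq. 3 is an instance of the alignment condition (A) of Hu et al., and its arithmetic is implicit in the descent estimate of Navon et al. Our simplification lies in what follows that inequality. One could insert Eq. 3 into Theorem 1 of Hu et al., but the resulting proof would still need the first three ingredients of Table 1.

*Table 1. Ingredients of each argument, specialized to exact Nash weights.*

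| | Navon et al. | Hu et al.; Zhao | This paper |
|---|---|---|---|
| Descent lemma | yes | yes | no |
| Summation over iterations | yes | yes | no |
| Auxiliary measure and its continuity | $\sigma_K(G^\top G)$ | $\chi$ | none |
| Independence assumption | yes | no | no |

Finally, the idea that a closed descent rule cannot move a limit point is classical. It underlies the convergence theorem of Zangwill (1969) and the invariance principle of LaSalle (1976), although we invoke neither result. For multi-objective steepest descent, stationarity of limit points was shown by Fliege & Svaiter (2000). What we add is that Nash-MTL, written in the variables $(\theta,w)$, is a closed descent rule with a compact set of weights.

## 5. Analysis

We make the following assumptions.

**Assumption 5.1.** The domain $\Omega$ is open and convex, and it contains the iterates and their partial limits.

**Assumption 5.2.** The losses are differentiable and have bounded sub-level sets.

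**Assumption 5.3.** The losses are $L$-smooth: $\|\nabla\ell_i(x)-\nabla\ell_i(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.

These ask no more than Navon et al. (2022). The containment in Assumption 5.1 is automatic when $\Omega=\mathbb R^d$. On other domains they presuppose it too, since their independence assumption evaluates the gradients at every iterate and every partial limit.

**Theorem 5.4.** *Under Assumptions 5.1–5.3, the sequence in Eq. 2 has a convergent subsequence. The limit $\theta^*$ of any such subsequence is Pareto stationary, and for every $i$ the whole sequence $\ell_i(\theta^{(t)})$ converges to $\ell_i(\theta^*)$.*

*Proof.* If the algorithm halts there is nothing to prove, so suppose it does not. Let $\theta$ and $\theta-s$ be any points of $\Omega$ for which Eq. 3 holds. By the mean value theorem and $L$-smoothness, for each $i$ there is a $\tau\in(0,1)$ with

$$\ell_i(\theta)-\ell_i(\theta-s)=\nabla\ell_i(\theta-\tau s)^\top s\ \ge\ \nabla\ell_i(\theta)^\top s-\tau L\|s\|^2\ \ge\ (1-\tau)L\|s\|^2 .$$

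Thus *a step that satisfies Eq. 3 is either zero or strictly lowers every loss.* By Claim 3.1, the losses are non-increasing along the iterates. The iterates therefore stay in a bounded sub-level set and have a convergent subsequence.

Let $\theta^*$ be the limit of any such subsequence. Each sequence $\ell_i(\theta^{(t)})$ is monotone and has a subsequence tending to $\ell_i(\theta^*)$, so it converges to $\ell_i(\theta^*)$. Since $W$ is compact, we may refine the subsequence so that also $w^{(t)}\to w^*\in W$. Put $s^*=G(\theta^*)w^*$. By continuity of the gradients, the pair $(\theta^*,s^*)$ satisfies Eq. 3, and $\theta^{(t+1)}\to\theta^*-s^*$ along the subsequence. Hence $\theta^*-s^*\in\Omega$ and

$$\ell_i(\theta^*-s^*)=\lim_t\ell_i(\theta^{(t+1)})=\ell_i(\theta^*).$$

The step $s^*$ lowers no loss, so it is zero. That is, $G(\theta^*)w^*=0$ with $w^*\ge0$ and $w^*\ne0$, and $\theta^*$ is Pareto stationary. $\square$

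For $K=1$, Eq. 2 is gradient descent with step size $1/L$, so any proof of Theorem 5.4 must cover that classical case. In the proof above, general $K$ costs only Claim 3.1 and one refinement of the subsequence.

For convex losses, the whole sequence converges.

**Theorem 5.5.** *Under Assumptions 5.1–5.3, if the losses are convex, then $\theta^{(t)}$ converges to a weakly Pareto optimal point. If they are strictly convex, this point is Pareto optimal.*

The proof is in Appendix A. Theorem 5.5 of Navon et al. (2022) asserts Pareto optimality under convexity alone. However, convexity makes a stationary point only weakly Pareto optimal (Mukai, 1980; see also Hu et al., 2026). The next section shows that the stronger assertion is false.

## 6. Illustrative Example

Let $h(u)=\frac12\max(|u|-2,0)^2$, and consider on $\mathbb R^2$ the losses

$$\ell_1(x,y)=\tfrac12x^2+h(y),\qquad \ell_2(x,y)=h(x)+\tfrac12y^2 .$$

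Both are convex, nonnegative and $1$-smooth, with bounded sub-level sets. For $0<x<y\le2$ the gradients are $(x,0)$ and $(0,y)$. Taking $L=1$, we get $\alpha=(1/x,1/y)$, $G\alpha=(1,1)$ and $\mu=x/2$. Starting from $\theta^{(1)}=(1,2)$, the iterates are therefore

$$\theta^{(t)}=\big(2^{1-t},\,1+2^{1-t}\big)\ \longrightarrow\ (0,1).$$

The gradients are independent at every iterate, and the limit is Pareto stationary because $\nabla\ell_1(0,1)=0$. So every assumption of Navon et al. holds. Yet the losses at the limit are $(0,\frac12)$, while at the origin they are $(0,0)$. The limit is not Pareto optimal.

## 7. Conclusion

We gave a short proof of the main convergence theorem for Nash-MTL. Once the step size is absorbed into the weights, the theorem follows from one line of algebra, the mean value theorem and compactness. For convex losses the iterates converge to a weakly Pareto optimal point, and the word "weakly" cannot be dropped.

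## A. Proofs

Nothing in this appendix is used in the proof of Theorem 5.4.

**Theorem (5.5).** *Under Assumptions 5.1–5.3, if the losses are convex, then $\theta^{(t)}$ converges to a weakly Pareto optimal point. If they are strictly convex, this point is Pareto optimal.*

*Proof.* Take $\theta^*$ from Theorem 5.4. Following Navon et al. (2022), we show that the distance to $\theta^*$ never increases. Consider a step of the algorithm from $\theta$ to $\theta-s$. By $L$-smoothness and Eq. 3,

$$\ell_i(\theta)-\ell_i(\theta-s)=\int_0^1\nabla\ell_i(\theta-\tau s)^\top s\,d\tau\ \ge\ g_i^\top s-\tfrac L2\|s\|^2\ \ge\ \tfrac12g_i^\top s. \tag{4}$$

The losses decrease to their values at $\theta^*$, so $\ell_i(\theta^*)\le\ell_i(\theta-s)$. Together with convexity, this gives

$$g_i^\top(\theta-\theta^*)\ \ge\ \ell_i(\theta)-\ell_i(\theta^*)\ \ge\ \tfrac12g_i^\top s .$$

Multiplying by $2w_i$ and summing over $i$ yields $2s^\top(\theta-\theta^*)\ge\|s\|^2$, which is equivalent to $\|\theta-s-\theta^*\|\le\|\theta-\theta^*\|$. The distances $\|\theta^{(t)}-\theta^*\|$ are non-increasing and have a subsequence tending to zero, so $\theta^{(t)}\to\theta^*$.

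By stationarity, $G(\theta^*)v=0$ for some nonzero $v\ge0$. Hence $\theta^*$ minimizes the convex function $\sum_iv_i\ell_i$, and no point has all losses smaller. Under strict convexity the minimizer is unique, so every other point has some loss larger. $\square$

**Remark A.1.** A rate can be recovered by the summation that our main proof avoids. Eq. 4 does not use convexity, and with Eq. 3 it shows that each step lowers each loss by at least $\frac L2\|s\|^2$. Also, $\chi(\theta)\le\|s\|/\sum_jw_j\le LK\|s\|$. Summing over the steps gives, for every $i$,

$$\min_{1\le t\le T}\chi(\theta^{(t)})^2\le\frac{2LK^2\big(\ell_i(\theta^{(1)})-\ell_i(\theta^*)\big)}{T}.$$

This matches the bound of Zhao (2026, Theorem 5.3) for the rescaled update with exact weights.

**Proposition A.2** (Zhao, 2026, Theorem 3.2, using the objective of Spinu, 2013). *If $\theta$ is not Pareto stationary, then Eq. 1 has a solution with positive entries.*

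*Proof.* The map $\alpha\mapsto\|G\alpha\|$ is positive on the compact set of nonnegative unit vectors. So there is a $c>0$ with $\|G\alpha\|\ge c\|\alpha\|$ for all $\alpha\ge0$. On the open positive orthant,

$$\tfrac12\|G\alpha\|^2-\sum_i\log\alpha_i\ \ge\ \sum_i\Big(\tfrac{c^2}{2}\alpha_i^2-\log\alpha_i\Big).$$

Each summand on the right is bounded below and tends to $+\infty$ as $\alpha_i\to0$ or $\alpha_i\to\infty$. The left side therefore attains its minimum in the open orthant. There its gradient $G^\top G\alpha-1/\alpha$ vanishes. $\square$
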